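\documentclass[onecolumn,aps,pre]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand\de{\mathrm{d}}
\newcommand\be{\beta}
\newcommand\s{\sigma}
\newcommand\vs{\vec\sigma}
\newcommand\vt{\vec\tau}
\newcommand\R{\rho}
\newcommand\la{\lambda}
\newcommand\Th{\tilde h}
\newcommand\exh{h_{\mathrm{ext}}}
\newcommand\Ph{\mathcal{P}}
\newcommand\He{\mathcal{H}}

\begin{document}

\title{The replica-symmetric Hessian of general mean-field spin glasses without group theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fluctuations around the replica-symmetric saddle-point of a general mean-field Ising spin glass are governed by a $2^n\times2^n$ Hessian, $n$ being the number of replicas. Janzen and Engel used the irreducible representations of the permutation group to reduce its eigenvalue problem to a family of integral equations in one variable. We give a short elementary proof of this reduction. We assign moments to each fluctuation, and a sum over a single spin shows that the first non-vanishing moment obeys a closed equation. The same moments yield the blocks of the Hessian, their sizes and their multiplicities, with no ansatz for the eigenvectors. They also show that the spin-glass susceptibility involves only one type of block, from which the de~Almeida-Thouless lines of the Sherrington-Kirkpatrick, Viana-Bray and L\'evy models follow.
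\end{abstract}

\maketitle

\section{Introduction}\label{intro}

In the replica theory of mean-field spin glasses, the de~Almeida-Thouless (AT) line \cite{AT} is located by asking where the Hessian at the replica-symmetric (RS) saddle-point acquires a zero mode. For the Sherrington-Kirkpatrick (SK) model \cite{SK} only the overlaps of pairs of replicas are needed. For the Viana-Bray (VB) model \cite{VB} and the L\'evy spin glass \cite{CB,JHE} the order parameter is a function of all $n$ replicated spins \cite{Mon}, and the Hessian has $2^n$ rows. An early stability analysis at finite connectivity is due to Mottishaw and De~Dominicis \cite{MD}.

Janzen and Engel \cite{JE} treated all these models together. They showed that the Hessian splits into blocks of size $n+1-2\R$, $0\le\R\le n/2$, each repeated $\binom n\R-\binom n{\R-1}$ times. Within a block the eigenvalue problem is an integral equation whose kernel contains the $\R$-th power of the derivative of the cavity map. Its form at $n=0$, eq.~(49) of \cite{JE}, is their central result.

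Their derivation extends the work of Weigt and Monasson on replicated transfer matrices \cite{WM}, which was later developed further in \cite{LMR}. It takes the irreducible representations of the permutation group and their dimensions from \cite{Wigner} and builds adapted vectors with Young symmetrizers. The blocks are then transformed to a non-symmetric form, and generating functions of their entries are computed. The sizes and multiplicities also follow from Schur-Weyl duality (see e.g.\ \cite{DLR}) or from the structure of the Terwilliger algebra of the hypercube \cite{Sch,Sri}. On each of these routes a decomposition theorem comes first, and the kernel is found by a separate calculation. Nikoletopoulos and Coolen \cite{NC} reached the kernels for transfer matrices directly, from a single-spin identity. They rely, however, on an ansatz for the eigenvectors. It postulates $n+1$ eigenvalues with multiplicities $\binom n\R$ and so does not give the decomposition above.

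Here we show that the single-spin identity suffices to prove the whole result. We apply it to the moments of an \emph{arbitrary} vector, on which the Hessian turns out to act in a triangular way. The label $\R$ is the order of the first moment that does not vanish, and this moment is the function that solves the integral equation. The identity is that of \cite{NC}, generating functions in a field were used in \cite{WM,JE}, and ordering functions of spins at fixed magnetization by their degree is a standard device in combinatorics \cite{FM}. What we add is the argument of section~\ref{general}, which combines these ingredients into a complete proof using only elementary linear algebra.

Section~\ref{basic} defines the Hessian and records the single-spin identity. Section~\ref{zero} recalls the paramagnetic case, which suggests the choice of moments. Section~\ref{general} gives the proof and then turns to the susceptibility and the three models. Section~\ref{summary} is a summary. An appendix, which the proof does not need, recovers the eigenvectors and the irreducible subspaces used in \cite{JE}.

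\section{Basic Equations}\label{basic}

Let $n\ge1$ be an integer. For $\vs\in\{\pm1\}^n$ we write $m(\vs)=\sum_a\s_a$, so that $m=2k-n$ if $k$ of the spins are $+1$. The order parameter $c(\vs)$ is the fraction of sites whose replicas are in the state $\vs$. At inverse temperature $\be$ and external field $\exh$ it makes
\begin{equation}
\be f=\sum_{\vs}c(\vs)\ln c(\vs)
-\frac12\sum_{\vs,\vt}c(\vs)c(\vt)\int\de J\,G(J)\,e^{\be J\vs\cdot\vt}
-\be\exh\sum_{\vs}c(\vs)\,m(\vs)
\end{equation}
stationary under the constraint $\sum_{\vs}c(\vs)=1$ \cite{Mon,JE}. The model enters through $G$. In the normalization of \cite{JE},
\begin{equation}\label{G}
G_{\rm SK}=\delta'',\qquad
G_{\rm VB}=\kappa\,(p-\delta),\qquad
G_{\rm L}(J)=-\int\frac{\de q}{2\pi}\,|q|^\alpha e^{iqJ},
\end{equation}
where $\kappa$ is the mean connectivity, $p$ the distribution of the non-zero bonds, and $\alpha\in(0,2]$ the L\'evy index. An RS order parameter is described by a distribution $\Ph$ of local fields,
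\begin{equation}\label{RS}
c(\vs)=\int\de\Th\,\Ph_n(\Th)\,e^{\be\Th m(\vs)},\qquad
\Ph_n(\Th):=\frac{\Ph(\Th)}{(2\cosh\be\Th)^n}.
\end{equation}

The Hessian acts on the space $V$ of real functions $\chi(\vs)$, with scalar product $\chi\cdot\chi'=\sum_{\vs}\chi(\vs)\chi'(\vs)$. It is built from the symmetric field and bond matrices
\begin{equation}
F_{\Th}(\vs,\vt)=\delta_{\vs,\vt}\,e^{\be\Th m(\vs)},\qquad
K_J(\vs,\vt)=e^{\be J\vs\cdot\vt}.
\end{equation}
Indeed, differentiating $\be f$ twice at the point (\ref{RS}) gives
\begin{equation}\label{H}
\He=C^{-1}-\int\de J\,G(J)\,K_J,\qquad
C=\int\de\Th\,\Ph_n(\Th)\,F_{\Th}.
\end{equation}
We allow any $\Ph$ and $G$ for which the entries of (\ref{H}) are defined. Only the linearity of the two integrals will be used, so $G$ may be a generalized function. We take $\be>0$ and comment on imaginary $\be$ at the end of the proof.

The one spin sum we need is, for $\s=\pm1$,
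\begin{equation}\label{one}
\sum_{\tau=\pm1}e^{\be\tau(h+J\s)}=w\,e^{\be u\s},
\end{equation}
where $w(h,J)>0$ and $u(h,J)$ are defined by $w\,e^{\pm\be u}=2\cosh\be(h\pm J)$. Taking the product and the ratio of these two relations, and writing a prime for $\partial_h$, we have
\begin{equation}\label{uw}
w^2=4\cosh\be(h+J)\cosh\be(h-J),\qquad
\tanh\be u=\tanh\be h\,\tanh\be J,\qquad
u'=\frac{2\sinh2\be J}{w^2}.
\end{equation}
Thus $u$ is the usual cavity map. As in \cite{NC}, we also use the derivative of (\ref{one}) with respect to $h$,
\begin{equation}\label{two}
\sum_{\tau=\pm1}\tau\,e^{\be\tau(h+J\s)}=w\,e^{\be u\s}\,(u'\s+b),\qquad b:=\frac{w'}{\be w}.
\end{equation}

\section{Zero external field}\label{zero}

For $A\subseteq\{1,\dots,n\}$ put $\s_A=\prod_{a\in A}\s_a$. These $2^n$ monomials form an orthogonal basis of $V$. At $h=0$ we have $u=b=0$, $w=2\cosh\be J$ and $u'=\tanh\be J$. Using (\ref{two}) for the replicas in $A$ and (\ref{one}) for the others, we get
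\begin{equation}
K_J\,\s_A=(2\cosh\be J)^n\tanh^{|A|}(\be J)\;\s_A .
\end{equation}
The paramagnetic saddle-point at $\exh=0$ has $\Ph=\delta$ and $C=2^{-n}$. The monomials then diagonalize $\He$, with the eigenvalues
\begin{equation}\label{para}
\Lambda_A=2^n\Big(1-\int\de J\,G(J)\cosh^n(\be J)\tanh^{|A|}(\be J)\Big)
\end{equation}
found in \cite{JE}. For other $\Ph$ the matrix $C$ multiplies the monomials by exponentials $e^{\be hm}$. We therefore include such a factor from the start.

\section{The general case}\label{general}

We define the \emph{moments} of a vector $\chi\in V$ as the functions
\begin{equation}\label{mom}
\phi_A(h;\chi)=\sum_{\vs}\chi(\vs)\,\s_A\,e^{\be hm(\vs)},\qquad A\subseteq\{1,\dots,n\},
\end{equation}
and call $|A|$ the order of $\phi_A$. A moment is said to vanish if it is zero for all $h$. We first sort the vectors by their first non-vanishing moment, which produces the blocks. We then find the sizes of the blocks, count them, and read off the eigenvalue equation.

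\medskip\noindent\emph{The blocks.}
A field matrix shifts the argument of each moment. For a bond matrix the sum factorizes over the replicas, and (\ref{one}) and (\ref{two}) apply:
\begin{align}
\phi_A(h;F_{\Th}\chi)&=\phi_A(h+\Th;\chi),\label{Fmom}\\
\phi_A(h;K_J\chi)&=w^n\sum_{\vs}\chi(\vs)\,e^{\be um(\vs)}\prod_{a\in A}(u'\s_a+b)
=w^n\sum_{B\subseteq A}(u')^{|B|}\,b^{|A|-|B|}\,\phi_B(u;\chi).\label{Kmom}
\end{align}
List the sets as $A_1,\dots,A_{2^n}$ in order of non-decreasing size, and let $V_j$ consist of the vectors for which $\phi_{A_i}$ vanishes for all $i<j$. Then $V_1=V$, and $V_{2^n+1}=\{0\}$ because the $\s_A$ form a basis. A proper subset of a set comes earlier in the list, so by (\ref{Fmom}) and (\ref{Kmom}) each $V_j$ is invariant under all $F_{\Th}$ and $K_J$. Since these matrices are symmetric, the orthogonal complement $W_j$ of $V_{j+1}$ in $V_j$ is invariant too, and
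\begin{equation}\label{dec}
V=W_1\oplus\dots\oplus W_{2^n}.
\end{equation}

Fix $j$ and write $A=A_j$ and $\R=|A|$. The map $\chi\mapsto\phi:=\phi_A(\,\cdot\,;\chi)$ has kernel $V_{j+1}$ on $V_j$, so it is one-to-one on $W_j$. For $\chi\in W_j$ only the term $B=A$ survives in (\ref{Kmom}). In terms of $\phi$ the two matrices therefore act as
\begin{equation}\label{rule}
F_{\Th}:\ \phi(h)\mapsto\phi(h+\Th),\qquad
K_J:\ \phi(h)\mapsto w^n\,(u')^\R\,\phi(u).
\end{equation}

\medskip\noindent\emph{Their sizes.}
The function $\phi$ is a combination of the linearly independent exponentials $e_k(h)=e^{\be h(2k-n)}$, where $k$ counts the up spins. As the moments of lower order vanish, we may replace $\s_A$ in (\ref{mom}) by $\prod_{a\in A}(\s_a+1)$. This product is zero unless at least $\R$ spins are up, so only $k\ge\R$ occurs. Using $\prod_{a\in A}(\s_a-1)$ instead gives $k\le n-\R$. Hence
\begin{equation}\label{U}
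\phi\in U_\R:=\mathrm{span}\{e_k:\ \R\le k\le n-\R\}.
\end{equation}
In particular $W_j=\{0\}$ if $\R>n/2$.

If $W_j\neq\{0\}$, its image is all of $U_\R$. To see this, note that the image is invariant under (\ref{rule}). A shift by $\Th\ne0$ multiplies the $e_k$ by distinct numbers, so along with any function the image contains every $e_k$ occurring in it. It thus contains some $e_k$, and also the result of applying $K_J$ to it, which by (\ref{one}) and (\ref{uw}) is
\begin{equation}\label{poly}
w^n(u')^\R\,e_k(u)=(2\sinh2\be J)^\R\,\big[2\cosh\be(h+J)\big]^{k-\R}\,\big[2\cosh\be(h-J)\big]^{n-k-\R}.
\end{equation}
For $J>0$ each of $e_\R,\dots,e_{n-\R}$ occurs in this product with a positive coefficient, which proves the claim.

\medskip\noindent\emph{Their number.}
Let $d_\R$ be the number of non-zero $W_j$ with $|A_j|=\R$, and fix $\Th\neq0$ and $k\le n/2$. The eigenvalue $e^{\be\Th(2k-n)}$ of the diagonal matrix $F_{\Th}$ has multiplicity $\binom nk$. By (\ref{rule}) it occurs once in each non-zero block with $\R\le k$, and in no other block. Hence $d_0+\dots+d_k=\binom nk$, that is,
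\begin{equation}\label{d}
d_\R=\binom n\R-\binom n{\R-1},\qquad\binom n{-1}:=0 .
\end{equation}

\medskip\noindent\emph{The eigenvalue equation.}
Each $W_j$ is invariant under $C$, hence under $C^{-1}$, and hence under $\He$. Multiplying $\He\chi=\la\chi$ by $C$ gives the equivalent equation $\la C\chi=\chi-C\int\de J\,G(J)K_J\chi$. For $\chi\in W_j$ the rules (\ref{rule}) turn it into
\begin{equation}\label{EVn}
\la\int\de\Th\,\Ph_n(\Th)\,\phi(h+\Th)
=\phi(h)-\int\de\Th\,\Ph_n(\Th)\int\de J\,G(J)\,w^n\,(u')^\R\,\phi(u),
\end{equation}
with $w$, $u$ and $u'$ evaluated at $(h+\Th,J)$. We have proved the following result.

\begin{quote}
\textbf{Theorem} (Janzen and Engel \cite{JE}). \emph{For every integer $n\ge1$ the space $V$ is an orthogonal sum of subspaces invariant under the Hessian (\ref{H}). For each $\R=0,\dots,\lfloor n/2\rfloor$ there are $\binom n\R-\binom n{\R-1}$ of them, of dimension $n+1-2\R$. Each of these is mapped linearly and bijectively onto $U_\R$ in such a way that $\He\chi=\la\chi$ is equivalent to (\ref{EVn}). The equations (\ref{EVn}) thus give the entire spectrum of $\He$, with multiplicities.}
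\end{quote}

For the L\'evy glass $\be$ is taken imaginary at non-zero $n$ \cite{JHE}. This requires no new argument. The spaces $W_j$ do not depend on $\be$, which enters (\ref{mom}) only as a scale for $h$. Moreover the rules (\ref{rule}), written out with (\ref{poly}), are identities between Laurent polynomials in $e^{\be h}$, $e^{\be\Th}$ and $e^{\be J}$. Read in this way, and with complex vectors, the theorem holds for every complex $\be\ne0$ at which (\ref{H}) is defined.

The replica number appears in (\ref{EVn}) only as the exponent of $w$ and of $2\cosh\be\Th$. The replica limit, in the sense of \cite{JE}, consists in putting $n=0$ in these exponents and dropping the restrictions $\R\le n/2$ and $\phi\in U_\R$. It yields
\begin{equation}\label{EV}
\la\int\de\Th\,\Ph(\Th)\,\phi(h+\Th)
=\phi(h)-\int\de\Th\,\Ph(\Th)\int\de J\,G(J)\,\big[u'(h+\Th,J)\big]^\R\,\phi\big(u(h+\Th,J)\big),
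\end{equation}
which is eq.~(49) of \cite{JE}. Here, as there, this last step is the defining prescription of the replica method and not a statement about convergence of spectra. As a check, take $\Ph=\delta$ and $h=0$. If $\phi(0)\ne0$, then (\ref{EV}) gives the $n=0$ value of (\ref{para}) with $|A|=\R$.

\subsubsection*{The spin-glass susceptibility}

The moments also tell us which blocks an observable probes. Let $Z_\R$ be the space of vectors whose moments of order less than $\R$ all vanish. The blocks with label $\R$ add up to the \emph{sector} $Z_\R\cap Z_{\R+1}^\perp$. For any function $g$ this sector contains the vector
\begin{equation}\label{r}
r_\R(\vs)\,g\big(m(\vs)\big),\qquad r_\R(\vs):=\prod_{i=1}^\R(\s_{2i-1}-\s_{2i}).
\end{equation}
Indeed, a set with $|A|<\R$ misses one of the $\R$ pairs, and exchanging the two spins of that pair shows that $\phi_A=0$. Also, (\ref{r}) is a combination of vectors $\s_Ae^{\be hm}$ with $|A|=\R$, and these are orthogonal to $Z_{\R+1}$.

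In particular the constant vector lies in the sector $\R=0$, so the constraint $\sum_{\vs}c(\vs)=1$ affects no other sector. For the susceptibility we use two pairs of replicas as in \cite{WM}. Since $\langle S_iS_j\rangle_c=\frac12\langle(S_i^1-S_i^2)(S_j^1-S_j^2)\rangle$, a system of $N$ spins has
\begin{equation}
\chi_{\rm SG}=\frac1N\sum_{i,j}\overline{\langle S_iS_j\rangle_c^2}
=\frac N4\,\overline{\big\langle(r_2\cdot c)^2\big\rangle}.
\end{equation}
At an RS point $r_2\cdot c=0$, and the Gaussian fluctuations of the replica method give $\frac14\,r_2\cdot\He^{-1}r_2$ for this quantity. As $r_2$ lies in the sector $\R=2$, no other sector contributes, whatever the temperature and the field. Accordingly the AT condition is the appearance of a solution of (\ref{EV}) with $\R=2$ and $\la=0$:
\begin{equation}\label{AT}
\phi(h)=\int\de\Th\,\Ph(\Th)\int\de J\,G(J)\,\big[u'(h+\Th,J)\big]^2\,\phi\big(u(h+\Th,J)\big).
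\end{equation}
It remains to insert the three choices (\ref{G}).

\subsubsection*{The SK model}

For small $J$ we have $u=O(J)$ and $u'=\be J\cosh^{-2}(\be h)+O(J^3)$. With $G=\delta''$, eq.~(\ref{AT}) becomes
\begin{equation}
\phi(h)=2\be^2\,\phi(0)\int\de\Th\,\frac{\Ph(\Th)}{\cosh^4\be(h+\Th)} .
\end{equation}
In this model $\Ph$ is Gaussian with mean $\exh$ and variance $2q$, where $q=\int\de h\,\Ph(h)\tanh^2\be h$. A non-zero solution therefore exists exactly when
\begin{equation}
1=2\be^2\int\frac{\de x}{\sqrt{2\pi}}\,\frac{e^{-x^2/2}}{\cosh^4\be(\sqrt{2q}\,x+\exh)},
\end{equation}
which is the condition of \cite{AT}.

\subsubsection*{The VB model}

The term $-\kappa\delta$ in $G_{\rm VB}$ drops out because $u'(h,0)=0$. This leaves
\begin{equation}\label{ATVB}
\phi(h)=\kappa\int\de\Th\,\Ph(\Th)\int\de J\,p(J)\,\big[u'(h+\Th,J)\big]^2\,\phi\big(u(h+\Th,J)\big).
\end{equation}

\subsubsection*{The L\'evy spin glass}

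For $\alpha=2$ we have $G_{\rm L}=G_{\rm SK}$. For $\alpha<2$ we use the standard integral
\begin{equation}
|q|^\alpha=\gamma_\alpha\int\de J\,\frac{1-\cos qJ}{|J|^{1+\alpha}},\qquad
\gamma_\alpha=\frac{\Gamma(1+\alpha)}{\pi}\sin\frac{\pi\alpha}2 .
\end{equation}
It shows that $G_{\rm L}$ acts as the density $\gamma_\alpha|J|^{-1-\alpha}$ on smooth bounded functions that are $O(J^2)$ at the origin. For smooth $\phi$ the integrand of (\ref{AT}) is such a function, since $|u(h,J)|\le|h|$ and $|u'|\le|\tanh\be J|$. The AT condition is thus (\ref{ATVB}) with $\kappa p(J)$ replaced by $\gamma_\alpha|J|^{-1-\alpha}$. This condition and (\ref{ATVB}) are those found in \cite{JE}, where they are matched with the cavity results of \cite{JEM}.

\section{Summary}\label{summary}

We have proved the block decomposition of the RS Hessian and its eigenvalue equations for every integer $n$ and for general couplings and field distributions. The mechanism is formula (\ref{Kmom}): a bond replaces each spin in a moment by $u'\s+b$, so the first non-vanishing moment picks up one factor $u'$ per spin. The blocks and the kernel both come from this formula, and the multiplicities follow by counting the entries of a diagonal matrix. No irreducible representations, Young symmetrizers or ladder operators are used, and no basis of the blocks has to be constructed.

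The expansions near the critical temperature in \cite{JE} take (\ref{EV}) as their starting point, and we have not repeated them. The status of the continuation to $n=0$ is the same as in any replica calculation.

\appendix

\section{Eigenvectors and the permutation group}

The vectors (\ref{r}) with fixed $\R$ form a space $Y_\R\subseteq Z_\R$, spanned by the $r_\R e^{\be hm}$. It is clearly invariant under $F_{\Th}$. Since $b$ cancels in each difference $\s_{2i-1}-\s_{2i}$, eqs.~(\ref{one}) and (\ref{two}) give
\begin{equation}
K_J\big(r_\R\,e^{\be hm}\big)=w^n(u')^\R\,r_\R\,e^{\be um},
\end{equation}
so it is invariant under $K_J$ as well. For $A=\{1,3,\dots,2\R-1\}$ we find
\begin{equation}
\phi_A(h;r_\R\,g)=4^\R\sum_{k=\R}^{n-\R}\binom{n-2\R}{k-\R}\,g(2k-n)\,e_k(h).
\end{equation}
This maps $Y_\R$ bijectively onto $U_\R$, and it obeys (\ref{rule}) because $Y_\R\subseteq Z_\R$. A non-zero solution $\phi=\sum_ka_ke_k\in U_\R$ of (\ref{EVn}) therefore gives the explicit eigenvector $r_\R\,g(m)$ with $g(2k-n)=a_k/\binom{n-2\R}{k-\R}$.

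The group-theoretical decomposition from which \cite{JE} starts is now a consequence. Each sector is invariant under permutations of the replicas and under $F_{\Th}$. Hence the space of vectors supported on configurations with $k$ up spins splits into orthogonal, permutation-invariant parts $V^{(k,\R)}$, one in each sector $\R\le\tilde k:=\min(k,n-k)$, with $\dim V^{(k,\R)}=d_\R$. A matrix on this space that commutes with all permutations depends only on $\vs\cdot\vt$, which takes $\tilde k+1$ values. Such matrices are therefore spanned by the $\tilde k+1$ orthogonal projectors onto the $V^{(k,\R)}$. The projector onto a non-zero proper invariant subspace of some $V^{(k,\R)}$ would not lie in this span, so each $V^{(k,\R)}$ is irreducible. It contains $r_\R\,\delta_{m,2k-n}$, which up to a factor is the Young-symmetrized vector $|k;\R\rangle$ of \cite{JE}. Our sectors thus coincide with theirs.

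\end{document}
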